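# A DUAL PROOF OF LIPSCHITZIAN STABILITY FOR STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Dontchev and Hager concerns nonlinear control problems with first-order state constraints. Under smoothness, uniform independence, and coercivity conditions, it asserts that a local solution and its multipliers persist under small perturbations, remain Lipschitz continuous in time, and obey a Lipschitz estimate in $L^2$ and an estimate with exponent $2/3$ in $L^\infty$. We give a short, self-contained proof. The state, costate, and control are eliminated by the classical implicit function theorem, and a dual function is maximized over a compact set of multipliers with bounded derivative. An integration by parts shows that the maximizer solves the full optimality system. Existence and regularity in time are thus obtained together, with no appeal to a regularity theory for constrained problems.

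**Key words.** optimal control, state constraints, Lipschitzian stability, duality, exact penalty

**AMS subject classifications.** 49K40, 49N15, 90C31

## 1. Introduction

This paper concerns the family of control problems

$$
\begin{aligned}
&\text{minimize } J_p(x,u)=\int_0^1 h_p(x(t),u(t))\,dt\\
&\text{subject to } \dot x=f_p(x,u)\ \text{a.e.},\quad x(0)=x^0,\quad g_p(x)\le 0\ \text{on }[0,1],\quad (x,u)\in W^{1,\infty}\times L^\infty,
\end{aligned}\tag{1}
$$

indexed by a point $p$ of a metric space. Here $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and $g_p$ takes values in $\mathbf R^k$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\|\cdot\|_\infty$ for the norm of $L^\infty$. The norm of $H^1$ is $\|v\|+\|\dot v\|$, and that of $\mathrm{Lip}=W^{1,\infty}$ is $\|v\|_\infty+\|\dot v\|_\infty$. The functions with Lipschitz constant at most $\mu$ form the set $\mathrm{Lip}_\mu$, and $B_r(p)$ is a closed ball. Vector inequalities and the positive part $v_+$ are understood componentwise. A vector $v$ is *supported on* an index set $I$ if $v_i=0$ for $i\notin I$. The letter $c$ denotes constants that do not depend on $p$, on $t$, or on the functions being estimated.

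For $w=(x,\psi,u,\nu)$, put

$$
G_p(x,u)=\nabla g_p(x)f_p(x,u),\qquad H_p(w)=h_p(x,u)+\psi^{\mathsf T}f_p(x,u)-\nu^{\mathsf T}G_p(x,u).
$$

As in [2], the first-order conditions for (1) are taken in the form

$$\dot x=f_p(x,u),\quad x(0)=x^0,\tag{2}$$

$$\dot\psi=-\nabla_xH_p(w),\quad \psi(1)=0,\tag{3}$$

$$0=\nabla_uH_p(w),\tag{4}$$

$$g_p(x)\le0,\quad \dot\nu\ge0,\quad \nu(1)\le0,\quad \dot\nu^{\mathsf T}g_p(x)=0\ \text{a.e.},\quad \nu(1)^{\mathsf T}g_p(x(1))=0,\tag{5}$$

where $x,\psi,\nu\in\mathrm{Lip}$ and $u\in L^\infty$. Fix a parameter $p_*$ and a corresponding solution

$$w_*=(x_*,\psi_*,u_*,\nu_*)\in W^{2,\infty}\times W^{2,\infty}\times\mathrm{Lip}\times\mathrm{Lip}.$$

A subscript $*$ on the data stands for $p_*$. Three conditions are imposed.

*Smoothness.* There is a $\delta>0$ such that the functions $f_p,h_p$, with their derivatives in $(x,u)$ through order two, and $g_p$, with its derivatives through order three, are uniformly continuous in $(p,x,u)$ for $p$ near $p_*$ and $(x,u)$ within distance $\delta$ of the curve $(x_*,u_*)$.

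Evaluating along $w_*$, define the continuous matrix functions

$$
A=\nabla_xf_*,\quad B=\nabla_uf_*,\quad C=\nabla_xG_*,\quad D=\nabla_uG_*=\nabla g_*(x_*)B,
$$

$$
Q=\nabla_{xx}H_*,\quad M=\nabla_{xu}H_*,\quad R=\nabla_{uu}H_*.
$$

Let $y_*=g_*(x_*)$ and $\mathcal A(t)=\{i:y_{*i}(t)=0\}$.

*Uniform independence.* No constraint is active at $t=0$, and for some $\alpha>0$ we have $|D(t)^{\mathsf T}v|\ge\alpha|v|$ whenever $t\in[0,1]$ and $v$ is supported on $\mathcal A(t)$.

Finally, set

$$
L(x,u)=\dot x-Ax-Bu,\qquad \mathcal B(x,u)=\tfrac12\langle x,Qx\rangle+\langle x,Mu\rangle+\tfrac12\langle u,Ru\rangle .
$$

*Coercivity.* For some $\alpha>0$ we have $\mathcal B(x,u)\ge\alpha\|u\|^2$ whenever $(x,u)\in H^1\times L^2$, $L(x,u)=0$, and $x(0)=0$.

**THEOREM 1.1** (Dontchev and Hager [2]). *Let $w_*$ be as above, and assume smoothness, uniform independence, and coercivity. There are constants $\mu,c$, a neighborhood $V$ of $p_*$, and a neighborhood $U$ of $w_*$ in $W^{1,\infty}\times W^{1,\infty}\times L^\infty\times L^\infty$ with the following properties. For each $p\in V$, the system (2)–(5) has exactly one solution $w=(x,\psi,u,\nu)$ in $U$. It satisfies $(\dot x,\dot\psi,u,\nu)\in\mathrm{Lip}_\mu$, and $(x,u)$ is a strict local minimizer of (1). The solutions $w_1,w_2$ belonging to any $p_1,p_2\in V$ satisfy*

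$$
\|x_1-x_2\|_{H^1}+\|\psi_1-\psi_2\|_{H^1}+\|u_1-u_2\|+\|\nu_1-\nu_2\|\le cE_2,\tag{6}
$$

$$
\|x_1-x_2\|_{W^{1,\infty}}+\|\psi_1-\psi_2\|_{W^{1,\infty}}+\|u_1-u_2\|_\infty+\|\nu_1-\nu_2\|_\infty\le cE_2^{2/3},\tag{7}
$$

*where*

$$
\begin{aligned}
E_2={}&\|f_{p_1}(x_1,u_1)-f_{p_2}(x_1,u_1)\|+\|\nabla_xH_{p_1}(w_1)-\nabla_xH_{p_2}(w_1)\|\\
&+\|\nabla_uH_{p_1}(w_1)-\nabla_uH_{p_2}(w_1)\|+\|g_{p_1}(x_1)-g_{p_2}(x_1)\|_{H^1}.
\end{aligned}
$$

This statement contains [2, Theorem 1.1] and is slightly stronger. We do not assume that $(x_*,u_*)$ is a local minimizer, or that the highest derivatives of the data are differentiable in $t$ along it. Moreover, uniqueness holds in all of $U$, without the restriction to $\mathrm{Lip}_\mu$.

Section 2 proves an energy estimate for the linearized equations, and section 3 transfers it to the nonlinear ones. Section 4 constructs the solution by maximizing a dual function under an artificial bound on $\dot\nu$, a device adapted from the obstacle problem [5, 8]. Section 5 compares the argument with earlier work. The only results used without proof are textbook ones, chiefly Gronwall's inequality, the Arzelà–Ascoli theorem, and the classical implicit function theorem.

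## 2. Estimates for the linearized system

The three conditions of section 1 are in force from now on. For Lipschitz functions $y,\nu$ with values in $\mathbf R^k$, define

$$
[y,\nu]=\langle y,\dot\nu\rangle-y(1)^{\mathsf T}\nu(1)=-\langle\dot y,\nu\rangle-y(0)^{\mathsf T}\nu(0).\tag{8}
$$

Let $\mathcal K$ be the cone of Lipschitz functions $\nu$ with $\dot\nu\ge0$ and $\nu(1)\le0$. If $\nu\in\mathcal K$ and $y\le0$, then $[y,\nu]\le0$. With $y=g_p(x)$, condition (5) says precisely that $\nu\in\mathcal K$, $y\le0$, and $[y,\nu]=0$.

**LEMMA 2.1.** *We have $v^{\mathsf T}R(t)v\ge2\alpha|v|^2$ for all $t$ and $v$. There is also a $\sigma>0$ such that*

$$
\mathcal B(x,u)\ge\sigma(\|x\|^2+\|u\|^2)-c\|L(x,u)\|^2\tag{9}
$$

*for all $(x,u)\in H^1\times L^2$ with $x(0)=0$.*

*Proof.* Let $u=\tau^{-1/2}v$ on an interval of length $\tau$ containing $t$, and $u=0$ elsewhere. The solution of $L(x,u)=0$, $x(0)=0$, has $\|x\|_\infty=O(\tau^{1/2})$. Thus $\mathcal B(x,u)\to\frac12v^{\mathsf T}R(t)v$ as $\tau\to0$, while $\|u\|=|v|$. Coercivity gives the first assertion.

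For the second, put $\ell=\|L(x,u)\|$ and write $x=x'+\xi$, where $L(x',u)=0$ and $x'(0)=0$. Gronwall's inequality gives $\|x'\|\le c\|u\|$ and $\|\xi\|\le c\ell$. Hence

$$\mathcal B(x,u)\ge\mathcal B(x',u)-c\ell(\|u\|+\ell)\ge\tfrac\alpha2\|u\|^2-c\ell^2.$$

Since $\|x\|^2\le c(\|u\|^2+\ell^2)$, (9) follows. □

Let $I_\epsilon(t)=\{i:y_{*i}(t)\ge-\epsilon\}$. We can fix $\epsilon,\beta>0$ so that $I_{2\epsilon}(0)$ is empty and

$$
|D(t)^{\mathsf T}v|\ge\beta|v|\quad\text{whenever $v$ is supported on }I_{2\epsilon}(t).\tag{10}
$$

Indeed, if (10) failed for all $\epsilon$ and $\beta$, there would be times $t_j\to t$ and unit vectors $v_j\to v$, with $v_j$ supported on $I_{1/j}(t_j)$ and $D(t_j)^{\mathsf T}v_j\to0$. Then $v$ would be supported on $\mathcal A(t)$ with $D(t)^{\mathsf T}v=0$, contrary to uniform independence.

Let $S$ be the linear space of Lipschitz functions $\nu$ such that $\dot\nu(t)$ is supported on $I_\epsilon(t)$ for a.e. $t$, and $\nu(1)$ is supported on $I_\epsilon(1)$. The first requirement means that $\nu_i$ is constant on every interval where $y_{*i}<-\epsilon$. By (5), $\nu_*\in S$.

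**LEMMA 2.2.** *Every $\nu\in S$ satisfies $|\nu(0)|\le c\|\nu\|$ and*

$$
|\nu(t)|\le c|D(t)^{\mathsf T}\nu(t)|+c\int_t^1|\nu(s)|\,ds,\qquad t\in[0,1].\tag{11}
$$

*Proof.* Choose $\rho>0$ so that $|y_*(s)-y_*(t)|\le\epsilon$ when $|s-t|\le\rho$. If $i\notin I_{2\epsilon}(t)$, then $\nu_i$ is constant on $[t,t+\rho]\cap[0,1]$, and this constant is zero if $t+\rho\ge1$. In either case,

$$|\nu_i(t)|\le\rho^{-1}\int_t^1|\nu(s)|\,ds.$$

At $t=0$ this covers all components. For general $t$, write $\nu(t)=v+v'$, with $v$ supported on $I_{2\epsilon}(t)$ and $v'$ on its complement. We have just bounded $v'$, and (10) gives $\beta|v|\le|D(t)^{\mathsf T}\nu(t)|+c|v'|$. □

**LEMMA 2.3.** *Suppose that $x,\psi,y\in\mathrm{Lip}$, $u\in L^\infty$, $\nu\in S$, and $e=(e_1,e_2,e_3,e_4)\in L^2$ satisfy $[y,\nu]\ge0$ and*

$$\dot x=Ax+Bu+e_1,\quad x(0)=0,\tag{12}$$

$$-\dot\psi=Qx+Mu+A^{\mathsf T}\psi-C^{\mathsf T}\nu+e_2,\quad\psi(1)=0,\tag{13}$$

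$$0=M^{\mathsf T}x+Ru+B^{\mathsf T}\psi-D^{\mathsf T}\nu+e_3,\tag{14}$$

$$\dot y=Cx+Du+e_4.\tag{15}$$

*Then $\|x\|_{H^1}+\|\psi\|_{H^1}+\|u\|+\|\nu\|\le c(\|e\|+|y(0)|)$.*

*Proof.* Put $a=\|x\|+\|u\|$, $\eta=\|e\|+|y(0)|$, and $\theta=|\psi|+|\nu|$. Integrating (13) gives $|\psi(t)|\le c(a+\eta)+c\int_t^1\theta$. Now use (14) to bound $D^{\mathsf T}\nu$ in (11). For a.e. $t$, we obtain

$$
\theta(t)\le c\big(|x(t)|+|u(t)|+|e_3(t)|+a+\eta\big)+c\int_t^1\theta(s)\,ds.
$$

By Gronwall's inequality,

$$\|\psi\|+\|\nu\|\le c(a+\eta).\tag{16}$$

Take the inner product of (13) with $x$ and of (14) with $u$, and add. Using $-\langle\dot\psi,x\rangle=\langle\psi,\dot x\rangle$, (12), and (15), we find

$$
2\mathcal B(x,u)=\langle\psi,e_1\rangle-\langle x,e_2\rangle-\langle u,e_3\rangle-\langle\nu,e_4\rangle+\langle\nu,\dot y\rangle .
$$

By (8), the hypothesis $[y,\nu]\ge0$, and Lemma 2.2,

$$\langle\nu,\dot y\rangle\le-y(0)^{\mathsf T}\nu(0)\le c\eta\|\nu\|.$$

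Thus (9) and (16) give $a^2\le c\eta(a+\eta)$, so $a\le c\eta$. The remaining bounds follow from (16), (12), and (13). □

## 3. Comparison estimates in $L^2$

We set (5) aside for the moment. Call $(p,w)$ an *$r$-stationary pair* if $p\in B_r(p_*)$, $\|w-w_*\|_\infty<r$, the functions $x,\psi,\nu$ are Lipschitz, and (2)–(4) hold. To such a pair we attach $y=g_p(x)$, so that $\dot y=G_p(x,u)$. We denote by $\omega(r)$ any quantity that depends only on $r$ and tends to zero with $r$.

**LEMMA 3.1.** *Let $r$ be sufficiently small. If $(p_1,w_1)$ and $(p_2,w_2)$ are $r$-stationary pairs with $\nu_1-\nu_2\in S$ and $[y_1-y_2,\nu_1-\nu_2]\ge0$, then (6) holds.*

*Proof.* Let $\Phi_p=(f_p,\nabla_xH_p,\nabla_uH_p,G_p)$, regarded as a function of $w$. Each pair satisfies $(\dot x,-\dot\psi,0,\dot y)=\Phi_p(w)$. Apart from $e$, the right sides of (12)–(15) are the components of $\nabla\Phi_*(w_*)w$. Hence $w_1-w_2$ and $y_1-y_2$ satisfy (12)–(15) with

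$$
e=\big(\Phi_{p_1}(w_1)-\Phi_{p_2}(w_1)\big)+\big(\Phi_{p_2}(w_1)-\Phi_{p_2}(w_2)-\nabla\Phi_*(w_*)(w_1-w_2)\big).
$$

By smoothness, the second term is bounded pointwise by $\omega(r)|w_1-w_2|$. The first has $L^2$ norm at most $cE_2$. This is immediate for three of its components, and the fourth equals

$$
\frac{d}{dt}\big(g_{p_1}(x_1)-g_{p_2}(x_1)\big)+\nabla g_{p_2}(x_1)\big(f_{p_1}(x_1,u_1)-f_{p_2}(x_1,u_1)\big).
$$

Also,

$$|y_1(0)-y_2(0)|=|g_{p_1}(x^0)-g_{p_2}(x^0)|\le\|g_{p_1}(x_1)-g_{p_2}(x_1)\|_{H^1}\le E_2.$$

Lemma 2.3 now bounds the left side of (6) by $cE_2+\omega(r)\|w_1-w_2\|$. For small $r$, the last term is absorbed on the left. □

Introduce the Lagrangian $\mathcal L_p(x,u,\nu)=J_p(x,u)+[g_p(x),\nu]$.

**LEMMA 3.2.** *Let $r$ be sufficiently small, and let $(p,w)$ be $r$-stationary. If $(x',u')$ satisfies (2) and $\|(x',u')-(x_*,u_*)\|_\infty<r$, then*

$$
\mathcal L_p(x',u',\nu)\ge\mathcal L_p(x,u,\nu)+\tfrac\sigma2\big(\|x'-x\|^2+\|u'-u\|^2\big).
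$$

*Proof.* Put $\xi=x'-x$, $v=u'-u$, and $a^2=\|\xi\|^2+\|v\|^2$. By (8) and (2),

$$
\mathcal L_p(x',u',\nu)-\mathcal L_p(x,u,\nu)=\int_0^1\big(H_p(x',\psi,u',\nu)-H_p(w)\big)\,dt-\langle\psi,\dot\xi\rangle .
$$

Equations (3) and (4) give $\langle\psi,\dot\xi\rangle=\langle\nabla_xH_p(w),\xi\rangle+\langle\nabla_uH_p(w),v\rangle$. The difference above is therefore the integral of a second-order Taylor remainder, and it is at least $\mathcal B(\xi,v)-\omega(r)a^2$. Subtracting the two state equations gives $\|L(\xi,v)\|\le\omega(r)a$. Now apply (9). □

## 4. Existence and regularity by duality

We now fix $r$, small enough for Lemmas 3.1 and 3.2 and for the following two properties, which are to hold whenever $p\in B_r(p_*)$, $t\in[0,1]$, and $w$ is a point with $|w-w_*(t)|\le r$. First, $|g_p(x)-y_*(t)|\le\epsilon$, so that

$$g_p(x)_i<0\quad\text{for }i\notin I_\epsilon(t).\tag{17}$$

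Second, $\nabla_{uu}H_p(w)$ has all eigenvalues at least $\alpha$, and the matrix $\Gamma=\nabla_uG_p\,(\nabla_{uu}H_p)^{-1}(\nabla_uG_p)^{\mathsf T}$ satisfies

$$v^{\mathsf T}\Gamma v\ge\gamma|v|^2\quad\text{for $v$ supported on }I_\epsilon(t),\tag{18}$$

with a fixed $\gamma>0$. The second property holds for small $r$ by Lemma 2.1, (10), and continuity, since $\Gamma=DR^{-1}D^{\mathsf T}$ at the reference solution.

We use the implicit function theorem in this form. Let $F(\xi,\pi)$ take values in a Banach space, with $\xi$ in a Banach space and $\pi$ in a metric space. Suppose that $F$ and its Fréchet derivative $\nabla_\xi F$ are continuous near a zero $(\xi_*,\pi_*)$ of $F$, and that $\nabla_\xi F(\xi_*,\pi_*)$ is bijective. Then $F(\xi,\pi)=0$ has a continuous solution $\xi(\pi)$ near $\pi_*$ with $\xi(\pi_*)=\xi_*$. This is the contraction principle applied to $\xi-\nabla_\xi F(\xi_*,\pi_*)^{-1}F(\xi,\pi)$.

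**LEMMA 4.1.** *There are $r_0\in(0,r)$ and $c_0>0$ with the following property. To each $p\in B_{r_0}(p_*)$ and each Lipschitz $\nu$ with $\|\nu-\nu_*\|_\infty\le r_0$, one can assign $(x,\psi,u)$, continuously in $\nu$ for the uniform norms, so that $(p,w)$ is $r$-stationary. The functions $\dot x,\dot\psi,u,\dot y$ have Lipschitz constants at most $c(1+\|\dot\nu\|_\infty)$, and*

$$\ddot y=\Gamma\dot\nu+b\quad\text{a.e.},\qquad\|b\|_\infty\le c_0,\tag{19}$$

*where $\Gamma$ is evaluated along $w$.*

*Proof.* Regard (2)–(4) as an equation with values in the continuous functions. The unknown is $(x-x_*,\psi-\psi_*,u-u_*)\in C^1\times C^1\times C^0$, subject to the homogeneous boundary conditions, and the parameter is $(p,\nu)$ with $\nu\in C^0$. Smoothness gives the required continuity and differentiability.

The linearized equations at the reference point are (12)–(14) with $\nu=0$. When $e=0$, they have only the zero solution: define $y$ by (15) and $y(0)=0$, and apply Lemma 2.3. They are also solvable for all continuous $e_1,e_2,e_3$. Indeed, eliminating $u$ from (14) leaves a linear differential equation for $(x,\psi)$. With $x(0)=0$, the affine map $\psi(0)\mapsto\psi(1)$ of $\mathbf R^n$ is injective by the uniqueness just proved, so it attains the value $0$. The implicit function theorem now yields the first assertion.

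Since $u$ is continuous and $\nabla_{uu}H_p$ is invertible, the finite-dimensional implicit function theorem applied to (4) expresses $u(t)$, locally in $t$, as a $C^1$ function of $(x(t),\psi(t),\nu(t))$. Thus $u$ is Lipschitz, and differentiating (4) gives

$$
\nabla_{uu}H_p\,\dot u=(\nabla_uG_p)^{\mathsf T}\dot\nu-\nabla_{ux}H_p\,\dot x-(\nabla_uf_p)^{\mathsf T}\dot\psi .
$$

By (2) and (3), $\dot x$ and $\dot\psi$ are bounded independently of $p$ and $\nu$. Hence $|\dot u|\le c(1+|\dot\nu|)$, and the other Lipschitz bounds follow from (2), (3), and $\dot y=G_p(x,u)$. Substituting for $\dot u$ in $\ddot y=\nabla_xG_p\,\dot x+\nabla_uG_p\,\dot u$ gives (19). □

**LEMMA 4.2.** *Every Lipschitz function $v$ on $[0,1]$ satisfies $\|v\|_\infty^3\le8\|v\|_{W^{1,\infty}}\|v\|^2$.*

*Proof.* Let $a=\|v\|_\infty>0$ and $\ell=\|v\|_{W^{1,\infty}}$. Next to a maximum point of $|v|$ there is an interval of length $a/(2\ell)\le1/2$ on which $|v|\ge a/2$. Hence $\|v\|^2\ge a^3/(8\ell)$. □

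The constant $c_0$ in (19) does not depend on $\dot\nu$. We may therefore fix

$$
\lambda>\max\{\|\dot\nu_*\|_\infty,\ c_0/\gamma\},\qquad\mathcal K_\lambda=\{\nu\in\mathcal K\cap S:\|\dot\nu\|_\infty\le\lambda\}.
$$

The next lemma solves a variational inequality over $\mathcal K_\lambda$, and the one after it shows that the solution satisfies (5).

**LEMMA 4.3.** *For each $p$ sufficiently near $p_*$, there is a $\nu\in\mathcal K_\lambda$ with $\|\nu-\nu_*\|_\infty<r_0$ such that the function $y$ furnished by Lemma 4.1 satisfies*

$$[y,\nu']\le[y,\nu]\quad\text{for all }\nu'\in\mathcal K_\lambda.\tag{20}$$

*Proof.* The set $\Omega=\{\nu\in\mathcal K_\lambda:\|\nu-\nu_*\|_\infty\le r_0\}$ is convex and contains $\nu_*$. Its defining conditions are preserved under uniform limits, so it is compact in $C^0$ by the Arzelà–Ascoli theorem. With $(x_\nu,u_\nu)$ given by Lemma 4.1, define the dual function

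$$
d(\nu)=\mathcal L_p(x_\nu,u_\nu,\nu)=\int_0^1\big(h_p(x_\nu,u_\nu)-\nu^{\mathsf T}G_p(x_\nu,u_\nu)\big)\,dt-g_p(x^0)^{\mathsf T}\nu(0).
$$

It is continuous on $\Omega$. Let $\nu$ be a maximizer, and let $y=g_p(x_\nu)$.

Given $\nu'\in\Omega$ and $0<s\le1$, put $\nu_s=\nu+s(\nu'-\nu)$, and let $x_s,u_s,y_s$ correspond to $\nu_s$. By maximality and Lemma 3.2,

$$
d(\nu_s)\le d(\nu)\le\mathcal L_p(x_s,u_s,\nu)=d(\nu_s)-s[y_s,\nu'-\nu].
$$

Dividing by $s$ and letting $s\to0$, we obtain the inequality in (20) for all $\nu'\in\Omega$.

In particular, $[y,\nu-\nu_*]\ge0$. Since $[y_*,\nu]\le0=[y_*,\nu_*]$, it follows that $[y-y_*,\nu-\nu_*]\ge0$. Apply Lemma 3.1 with $(p_1,w_1)=(p_*,w_*)$ and $(p_2,w_2)=(p,w)$. Here $E_2$ depends only on $p$ and tends to zero as $p\to p_*$. By Lemma 4.2,

$$\|\nu-\nu_*\|_\infty^3\le c(r_0+2\lambda)E_2^2<r_0^3$$

for $p$ near $p_*$. Consequently, for any $\nu'\in\mathcal K_\lambda$, the point $\nu+s(\nu'-\nu)$ lies in $\Omega$ for small $s>0$. Testing with this point proves (20). □

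**LEMMA 4.4.** *The functions $y$ and $\nu$ of Lemma 4.3 satisfy $y\le0$ and $[y,\nu]=0$.*

*Proof.* By (17), $y_+(t)$ is supported on $I_\epsilon(t)$ for every $t$. In particular, $y_+(0)=0$. For $s\ge0$, define $\nu'\in\mathcal K_\lambda$ by

$$
\nu'(1)=-s\,y_+(1),\qquad\dot\nu'=\begin{cases}\lambda y_+/|y_+|&\text{where }y_+\ne0,\\0&\text{elsewhere.}\end{cases}
$$

Then (20) reads $\lambda\int_0^1|y_+|\,dt+s|y_+(1)|^2\le[y,\nu]$. As $s$ is arbitrary, $y_+(1)=0$. Hence $y(1)^{\mathsf T}\nu(1)\ge0$, and

$$
\lambda\int_0^1|y_+|\,dt\le[y,\nu]\le\langle y_+,\dot\nu\rangle\le\lambda\int_0^1|y_+|\,dt.\tag{21}
$$

Equality holds throughout. Since $|\dot\nu|\le\lambda$, this forces $\dot\nu=\lambda y_+/|y_+|$ a.e. on the set where $y_+\ne0$. By (18) and (19),

$$y_+^{\mathsf T}\ddot y\ge(\gamma\lambda-c_0)|y_+|\quad\text{a.e. on }[0,1].$$

The Lipschitz function $y_+$ vanishes at both endpoints, so an integration by parts gives

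$$
(\gamma\lambda-c_0)\int_0^1|y_+|\,dt\le\langle y_+,\ddot y\rangle=-\sum_{i=1}^k\int_{\{y_i>0\}}\dot y_i^2\,dt\le0 .
$$

Because $\gamma\lambda>c_0$, we conclude that $y_+=0$. Then (21) gives $[y,\nu]=0$. □

*Proof of Theorem 1.1.* Let $U$ consist of the $w\in W^{1,\infty}\times W^{1,\infty}\times L^\infty\times L^\infty$ with $\|w-w_*\|_\infty<r$. Let $V\subset B_{r_0}(p_*)$ be a neighborhood of $p_*$ on which Lemma 4.3 applies. For $p\in V$, Lemmas 4.1, 4.3, and 4.4 provide a solution $w\in U$ of (2)–(5) with $\|\dot\nu\|_\infty\le\lambda$. By Lemma 4.1, $(\dot x,\dot\psi,u,\nu)\in\mathrm{Lip}_\mu$ with $\mu=c(1+\lambda)$.

Let $w_1,w_2\in U$ be any solutions for $p_1,p_2\in V$. By (5) and (17), $\nu_1,\nu_2\in S$, and

$$[y_1-y_2,\nu_1-\nu_2]=-[y_1,\nu_2]-[y_2,\nu_1]\ge0.$$

Lemma 3.1 gives (6). Taking $p_1=p_2$ gives uniqueness.

The differences of $\dot x$, $\dot\psi$, $u$, and $\nu$ for the two solutions are bounded in $W^{1,\infty}$, uniformly in $p_1,p_2\in V$. By Lemma 4.2 and (6), their uniform norms are at most $cE_2^{2/3}$. Since $x_1(0)=x_2(0)$ and $\psi_1(1)=\psi_2(1)$, this proves (7).

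Finally, let $(x',u')$ be feasible for (1), with $\|(x',u')-(x_*,u_*)\|_\infty<r$. Then $[g_p(x'),\nu]\le0=[g_p(x),\nu]$, and Lemma 3.2 yields

$$
J_p(x',u')\ge\mathcal L_p(x',u',\nu)\ge J_p(x,u)+\tfrac\sigma2\big(\|x'-x\|^2+\|u'-u\|^2\big).
$$

Thus $(x,u)$ is a strict local minimizer. □

## 5. Remarks

The proof in [2] applies an implicit function theorem for set-valued maps in nonlinear metric spaces. Its hypotheses are checked by partitioning the time interval, constructing a feedback right inverse of the linearized constraints, and comparing two constrained quadratic programs. That proof also imports two results: Hager's theorem on Lipschitz regularity in time [6], extended to time-varying data, and a sufficient optimality condition from [4]. Malanowski's related analysis [10] uses an implicit function theorem in linear spaces and a compactness argument, under a different second-order condition. For other approaches to regularity in time and extensions of it, see [3] and [1].

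In the present proof, only equations are linearized. The partition and the right inverse are replaced by the pointwise inequality (11). The regularity theorem is replaced by Lemma 4.4, and local optimality comes from the same inequality that justifies the dual problem.

Several ingredients are borrowed. The Legendre condition in Lemma 2.1 and the interpolation in Lemma 4.2 correspond to Lemmas 3.7 and 3.1 of [2]. The $\epsilon$-active sets, and the idea of controlling an inactive component of $\nu$ by its values on an adjacent interval, appear in Lemma 3.10 of that paper. The energy identity in Lemma 2.3 is the usual monotonicity argument, and Lemma 3.2 is a two-norm sufficiency argument in the manner of Maurer [12]. Duality for convex state constrained problems is developed by Hager and Mitter [7], and local dual functions are classical in nonlinear programming [9]. The limit $s\to0$ in Lemma 4.3 is Minty's device [13].

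The closest antecedents of Lemma 4.4 come from the obstacle problem. They are the bounded penalization of Lewy and Stampacchia [8] and Gustafsson's proof of regularity [5], in which a bound on the multiplier is imposed in advance and then shown to be harmless. As (21) shows, our bound on $\dot\nu$ is dual to the penalty $\lambda\int_0^1|g_p(x)_+|\,dt$; exact $L^1$ penalties for obstacle problems are studied in [14]. The contribution here is to use this device in a local dual of the nonconvex control problem, where it yields existence and regularity at once. For several constraints it matters that $\dot\nu$ is bounded in the Euclidean norm. This makes $\dot\nu$ parallel to $y_+$ wherever $y_+\ne0$, so that (18) suffices and no sign condition on the off-diagonal entries of $\Gamma$ is needed.

We have not treated the separate $L^\infty$ Lipschitz estimate of [2, Theorem 4.1], which requires an additional contact separation hypothesis. Nor have we treated the weakened second-order conditions of [11], since Lemmas 3.2 and 4.1 use coercivity on all solutions of the linearized state equation.
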